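# Rounds, passes and space for definite constraints in finite semilattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the communication and memory needed to solve definite inequalities $f(x_1,\dots,x_a)\le y$ in $n$ variables, over a fixed finite meet-semilattice with a fixed finite set of monotone functions. Let $d$ be the least positive number such that each function is a join of monotone functions of at most $d$ arguments. If the constraints are divided between two parties with unlimited computing power, then $r\le n$ messages of total length $O(n^{d+1}\log(r+1)/r^d)$ suffice. We prove that $\Omega(n^{d+1}/r^d)$ bits are necessary, even with randomization, provided that $d\ge2$, all unary monotone functions are expressible, and $r\le n/\log^3 n$. Under the same assumptions on the functions, a solver with $s\ge n$ bits of memory must read the constraints $\Omega(n/s^{1/(d+1)})$ times. For Horn clauses with three literals and linear memory this is $\Omega(n^{2/3})$ passes. The pass bound is attained, up to constant factors, on acyclic constraint sets whose variables are numbered in dependency order.

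*Keywords:* Finite semilattices; Definite constraints; Horn clauses; Communication complexity; Streaming algorithms

## 1. Introduction

A program analysis often ends by solving a large set of inequalities over a small ordered domain. Rehof and Mogensen [17] isolated the class of *definite* inequalities over a finite meet-semilattice. Building on Kildall [12] and on Dowling and Gallier [7], they solved these in linear time by a procedure called algorithm D. The running time leaves little to improve. In their experiments, however, the limiting resource was memory, since the algorithm stores all constraints and accesses them in no useful order. They suggest an incremental variant which discards constraints, and observe that it does not help in the worst case [17, Section 7].

In this paper we ask how far the memory can be reduced by any method. Round-robin iteration [11] stores only the values of the $n$ variables, but it may read the constraints a linear number of times. Algorithm D reads them once, but stores them all. We prove a lower bound for solvers between these extremes. It comes from the problem in which two parties hold one part of the constraints each, as when two modules are analysed separately.

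The bounds depend on a number $d$, the *degree* of the problem, which for Horn clauses is the number of premises. The lower bounds concern problems which we call *rich*. These include all problems of degree at least two in which the unary monotone functions are expressible. We show that

- For every fixed problem and $r\le n$, two parties can decide satisfiability with $r$ messages of $O((n/r)^{d+1}\log(r+1))$ bits each. The protocol is deterministic, but may use exponential local computation.
- For every fixed rich problem and $r\le n/\log^3n$, a randomized protocol with $r$ messages must send $\Omega(n^{d+1}/r^d)$ bits in total. In this range the trade-off is thus determined within a factor $O(\log(r+1))$.
- For every fixed rich problem, a solver with $s\ge n$ bits of memory needs $\Omega(n/s^{1/(d+1)})$ passes.

For a single pass, the memory needed for constraint satisfiability has been studied by Sharma and Velusamy [19] and by Brakensiek et al. [3]. Bounds for many passes need other methods, because our problems can be solved with $O(n\log n)$ bits of communication when the number of messages is unrestricted. The closest work is on *hidden pointer chasing*, introduced by Assadi, Chen and Khanna [1] and sharpened by Assadi et al. [2]. Its instances can be written as Horn formulas with two premises per clause. The result of [2] then gives memory $n^2/p^3$ for $p$ passes, and $n^{1/3}$ passes for linear memory, up to logarithmic factors. For such formulas we obtain $n^3/p^3$ and $n^{2/3}$. For larger $d$, ordinary pointer chasing [16, 20, 15] with tables of size $(n/r)^d$ gives a communication bound of order $n^d/r^{d+1}$, which our bound exceeds by a factor $nr$.

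The upper bound may be the less expected half. A party has up to order $n^{d+1}$ clauses and does not know in which order the variables will be raised. Nevertheless, a fraction of about $r^{-d}$ of that number is all it has to send. The reason is that a set of clauses, each being the first to fire for its conclusion, is determined by how often each variable occurs in it as premise and as conclusion.

The paper is organized as follows. Section 2 defines the problems and the models. Section 3 proves the upper bound, using a protocol which appears in Appendix A. Section 4 proves a lower bound for an auxiliary problem, and Section 5 transfers it to definite constraints. Section 6 considers two program analyses, and Section 7 concludes.

## 2. Problems and models

Let $L$ be a finite meet-semilattice with least element $\bot$. Every subset of $L$ with an upper bound has a least upper bound. As in [17], a *monotone function problem* (MFP) is a pair $\Phi=(L,F)$, where $F$ is a finite set of monotone functions $f:L^{a_f}\to L$. An *atom* is a variable or an element of $L$. In this paper a *constraint* is always simple and definite, that is, of the form

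$$f(A_1,\dots,A_a)\le A_0,$$

where the $A_i$ are atoms and $f$ is in $F$ or is the identity. Nested terms on the left can be removed at the price of one new variable per nested application [17, Lemmas 1 and 2].

The problem $\Phi$-SAT asks whether a set $C$ of such constraints in the variables $v_1,\dots,v_n$ has a solution in $L$. We call $C$ *forward* if, in each constraint with a variable on the right, that variable has a larger index than all variables on the left. Throughout, $\Phi$ is fixed, constants in asymptotic notation may depend on it, and logarithms are to base 2.

For $x\in L^a$ and $J\subseteq\{1,\dots,a\}$, let $x|_J$ be $x$ with the coordinates outside $J$ replaced by $\bot$. The *degree* of $\Phi$ is the least $d\ge1$ such that

$$f(x)=\bigsqcup_{|J|\le d}f(x|_J)\qquad\text{for all }f\in F\text{ and all }x.$$

The join exists because $f(x)$ is an upper bound. We call $\Phi$ *rich* if

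1. every monotone function $L\to L$ is denoted by a term built from $F$, constants and one variable, and
2. either $d\ge2$, or $L$ has two incomparable elements with a common upper bound.

**Example 1.** Over the two-point lattice $\mathbf 2$, the first condition always holds. The problem whose only function is the meet of $d\ge2$ arguments is therefore rich. It has degree $d$, and it is the satisfiability problem for Horn clauses with at most $d$ premises. In contrast, the join operation of a lattice has degree 1, whatever its arity.

In the *two-party model*, Alice and Bob each hold a constraint set and must decide whether the union is satisfiable. They send messages in turn, Alice first. Each message comes from a prefix-free set determined by the earlier messages, and the recipient of the last message gives the answer. We count the number of messages and their total length in the worst case.

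A *$p$-pass solver with memory $s$* reads a list of the constraints $p$ times, in an order it does not control. It retains at most $s$ bits from one constraint to the next. Neither model restricts computation. Randomized protocols and solvers may use public random bits and may err with probability $1/3$.

### 2.1. Boolean representation

A *clause* $B\to z$ consists of a set $B$ of boolean variables, its *body*, and a variable $z$, its *head*. The body may be empty. We use a distinguished variable $\mathit{fail}$, and call a set of clauses *satisfiable* if $\mathit{fail}$ cannot be derived from it.

The following translation adapts [17, Section 4.2]. For every variable $v$ and every $c\in L$, take a boolean variable $[v,c]$, meaning $v\ge c$. The *public* clauses do not depend on $C$. They are

- $\emptyset\to[v,\bot]$;
- $\{[v,c]\}\to[v,c']$ for $c'\le c$;
- $\{[v,c],[v,c']\}\to[v,c\sqcup c']$, with head $\mathit{fail}$ if the join does not exist.

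The last group is an addition to [17], needed when $L$ is not a chain.

A constraint $f(A_1,\dots,A_a)\le A_0$ contributes, for each $b\in L^a$ with at most $d$ coordinates different from $\bot$, the *private* clause

$$\{[A_i,b_i]\mid b_i\ne\bot\}\to[A_0,f(b)].$$

If $A$ is a constant, then $[A,c]$ is a truth value. In that case we simplify the clause, writing $\mathit{fail}$ for a false head.

**Lemma 1.** *$C$ is satisfiable if and only if its translation is. In that case the derivable variables describe the least solution of $C$.*

**Proof.** A solution of $C$ gives a model of the clauses in which $\mathit{fail}$ is false. Conversely, in such a model the set of $c$ with $[v,c]$ true is non-empty, down-closed and closed under joins. It therefore consists of the elements below some $\rho(v)$. For a constraint as above, put $x=(\rho(A_1),\dots,\rho(A_a))$. The private clauses give $f(x|_J)\le\rho(A_0)$ for all $|J|\le d$, and hence $f(x)\le\rho(A_0)$. The correspondence preserves order, so the least model gives the least solution. □

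## 3. Solving constraints in few rounds

Let $H$ be a set of clauses over $N$ boolean variables, with bodies of size at most $d$. Given a linear order on the variables, let the *cost* of a body $B$ be $\sum_{v\in B}2^{\operatorname{rank}(v)}$. Distinct bodies have distinct costs. Moreover, a body inside an initial segment of the order is cheaper than every body not inside that segment.

Call $K\subseteq H$ *coherent* if there is an order in which every clause of $K$ has the cheapest body among the clauses of $H$ with the same head. In particular, the clauses of $K$ have distinct heads. There are $N!$ orders, but there are few coherent sets of a given small size.

**Lemma 2.** *For $1\le t\le N$, the set $H$ has at most $(2eN/t)^{(d+1)t}$ coherent subsets of size $t$.*

**Proof.** Let the *signature* of $K$ consist of its set of heads and the multiset union of its bodies. Suppose that coherent sets $K$ and $K'$ have the same signature, and take an order witnessing that $K$ is coherent. The total cost of the bodies depends only on the signature, so it is the same for $K$ and $K'$. For each head, the body in $K$ is the unique cheapest one. Hence $K=K'$.

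The number of signatures is at most

$$\binom Nt\binom{N+dt}{dt}\le\Big(\frac{eN}t\Big)^t\Big(\frac{2eN}t\Big)^{dt}.\qquad\square$$

The uniqueness argument is the familiar one by which a vertex of a Minkowski sum decomposes in only one way [10]; compare also Chow's theorem [6].

Protocol P (Fig. 1 in Appendix A) uses the lemma as follows. Fix $t$ and put $g=\lceil(2eN/t)^{d+1}\rceil$. The parties maintain a common list $W$ of derived variables. After every message they extend it until it is closed under the public clauses and all clauses sent so far.

If the speaker has a clause with body inside $W$ and head outside, she selects such a head. She sends the clause with the cheapest body for it, in the order of $W$. We call this clause a *miss*.

Each party also keeps a family $\mathcal K$ of candidates for the set of her first $t$ misses. Initially it consists of all coherent $t$-subsets of her private clauses. After a miss, she retains the candidates containing it. At her first turn, and after each miss, she also sends up to $g$ *hints*. Each hint is a clause, not yet sent by her, which lies in the largest number of remaining candidates. These candidates are then discarded. This rule follows the maximum-degree rule of Kleitman and Winston [13] and the halving method of on-line learning [14].

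**Theorem 3** (Upper bound). *Let $\Phi$ have degree $d$, and let $1\le r\le n$. Then $\Phi$-SAT has a deterministic protocol with at most $r$ messages, each of $O((n/r)^{d+1}\log(r+1))$ bits.*

**Proof.** By Lemma 1 we may work with clauses over $N=n|L|+1$ variables. There are at most $(N+1)^{d+1}$ possible private clauses. If $r<4$, Alice sends her set as a bit vector. Otherwise, run P with $t=\lfloor r/4\rfloor$.

*Correctness.* Only derivable variables enter $W$. When P stops, neither party has a miss for the final $W$. Thus $W$ is closed under all clauses.

*Number of messages.* We claim that each party has fewer than $t$ misses. Suppose that Alice has $t$, and let $K^*$ be the set of her first $t$ misses. Their heads are distinct, since each head enters $W$ at once. Order the variables by the final list $W$, followed by the remaining variables. Each earlier value of $W$ is an initial segment of this order. Each miss therefore has the cheapest body for its head, and $K^*$ is coherent.

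A hint is not an earlier miss, by the rule for hints. It is not a later miss either, because $W$ is closed under all clauses already sent. So $K^*$ is still in Alice's family just after she has restricted it by her $t$th miss.

Now consider one batch of Alice's hints and her next miss $\gamma\in K^*$. Suppose that $\gamma$ lies in $j\ge1$ of the candidates left after the batch. Then $\gamma$ was eligible whenever a hint was chosen. So the batch has $g$ hints, and each of them discarded at least $j$ candidates. Before the batch there were therefore at least $(g+1)j$ candidates, and after the miss there are $j$. By Lemma 2, the number of candidates after $t$ misses is at most

$$(2eN/t)^{(d+1)t}/(g+1)^t<1,$$

a contradiction.

There are thus at most $2t-2$ misses in all. Apart from the two opening messages and the two final empty ones, every message contains a miss or immediately precedes one that does. Hence there are at most $4t\le r$ messages.

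*Length.* A message is a set of at most $g+1$ clauses out of at most $(N+1)^{d+1}\le gt^{d+1}$. It can be written with $O(g\log(t+1))$ bits. □

The result extends to the relational problems of [17, Section 4]. There a constraint is $R(A_1,\dots,A_k)$, with $R$ taken from a fixed finite set of relations over $L$.

**Corollary 4.** *If all the relations are meet-closed and have arity at most $k$, where $k\ge2$, then the bound of Theorem 3 holds with $d=k-1$.*

**Proof.** Let $H_R(b)$ be the least tuple of $R$ above $b$, if there is one. Then $x\in R$ if and only if, for every $b\le x$, the tuple $H_R(b)$ exists and is below $x$.

This gives clauses with body $\{[A_j,b_j]\}_j$ and head $[A_i,c]$ or $\mathit{fail}$. In the latter case put $i=1$. If $A_i$ is a constant, the simplified body has at most $k-1$ members. Otherwise, write $z$ for the head and introduce a variable $\langle A_i,b_i,z\rangle$, with the public clause

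$$\{[A_i,b_i],\langle A_i,b_i,z\rangle\}\to z.$$

The private clause now derives $\langle A_i,b_i,z\rangle$ from the other premises. Only $O(n)$ such variables are possible, and the proof of Theorem 3 applies. □

## 4. Table walks

For the lower bound we need a sequence of tables such that a protocol with few messages must communicate a constant fraction of *all* of them. A pointer moving through random functions is unsuitable, because walks from different starting points merge and can then be followed together cheaply. We let the tables drive a reversible shift register instead. It has the form of an unbalanced Feistel network [18].

### 4.1. The problem

Let $d,\ell\ge1$, and let $q\ge2$ be a power of two. Put

$$T=q^d,\qquad m=2\lceil\log(100\ell^2T)\rceil,\qquad u=m\log T+1,$$

and assume that

$$64u^2\le q.\tag{1}$$

Let $w$ be the least multiple of $8u$ with $w\ge q$, and put $\eta=2^{-w/32}$. Then $64u\le w\le2q$. Since $u\ge m$, we have

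$$\ell T2^u\le2^{2u}\le1/\eta\qquad\text{and}\qquad\eta\le1/(100\ell m).\tag{2}$$

There is a $u\times8u$ matrix $G_0$ over $\mathbb F_2$ in which every non-empty sum of rows has at least $2u$ ones. Indeed, by Hoeffding's inequality a random matrix fails with probability at most $2^ue^{-u}<1$. Let $G$ be the $u\times w$ matrix consisting of copies of $G_0$ side by side. Every non-empty sum of its rows has at least $w/4$ ones. Multiplication by $G$ takes $O(w+u^2)=O(q)$ binary gates: first add the blocks of the argument, then apply $G_0$.

An *address* is an element of $\mathbb F_2^{\log T}$. A *cell* is a pair consisting of a *layer* in $\{1,\dots,\ell\}$ and an address. For every cell $e$, Alice holds $x_e\in\mathbb F_2^w$ and Bob holds $y_e\in\mathbb F_2^w$. The *value* of the cell is

$$z_e=G(x_e\wedge y_e),$$

where $\wedge$ acts bitwise. We read $z_e$ as $m$ addresses $z_e^0,\dots,z_e^{m-1}$ followed by one bit.

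A *state* is a tuple $(\sigma_0,\dots,\sigma_m)$ of addresses. The walk starts in the zero state and takes the layers in order. In layer $i$ it *visits* the cell $e=(i,\sigma_0)$ and changes its state to

$$(\sigma_1+z_e^0,\ \dots,\ \sigma_m+z_e^{m-1},\ \sigma_0).$$

The problem $\mathrm{WALK}(d,\ell,q)$ asks for the parity of the last bits of the values of the visited cells.

**Lemma 5.** *Fix the values of all cells in the layers $i,\dots,\ell$.*

(1) *Each of these layers permutes the states.*

(2) *If $(\sigma_0,\dots,\sigma_{m-1})$ is uniformly distributed on entry to layer $i$, then the addresses visited in the layers $i,\dots,\min(i+m-1,\ell)$ are independent and uniform.*

**Proof.** The new state contains $\sigma_0$. This determines the visited cell, and hence the old state. For the second claim, the address visited in layer $i+j$, where $j<m$, is $\sigma_j$ plus a function of $\sigma_0,\dots,\sigma_{j-1}$. □

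### 4.2. Dense sets

We use two standard tools from query-to-communication lifting, and include their proofs. Lemma 6 is a form of the uniformity lemma of Göös et al. [8], which rests on the inner product extractor [5]; see also [4]. Lemma 7 is the density-restoring partition of Göös, Pitassi and Watson [9]. Such partitions were applied to pointer chasing by Mao, Yang and Zhang [15].

A set $X$ of inputs for one party is *dense* on a set $E$ of cells if, for $x$ uniform in $X$,

$$\Pr[x_I=\xi]\le2^{-15w|I|/16}\qquad\text{for all }I\subseteq E\text{ and all }\xi.$$

**Lemma 6.** *Let $X$ and $Y$ be dense on $E$, and let $(x,y)$ be uniform in $X\times Y$. Then $(x,z_E)$ is within statistical distance $\eta$ of $(x,z')$, where $z'$ is uniform and independent of $x$. The same holds with $y$ in place of $x$.*

**Proof.** Consider a non-trivial character $\chi$ of $z_E$ which involves exactly $j$ cells. By the choice of $G$, it equals $(-1)^{\langle x_S,y_S\rangle}$ for a set $S$ of at least $jw/4$ bit positions in these cells. By density, $x_S$ and $y_S$ take each value with probability at most $\pi=2^{-|S|+jw/16}$. Parseval's identity gives

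$$\mathbb E_x(\mathbb E_y\chi)^2\le\pi\,2^{|S|}\sum_\xi\Pr[y_S=\xi]^2\le\pi^22^{|S|}\le2^{-jw/8}.$$

Thus $\mathbb E_x|\mathbb E_y\chi|\le\eta^{2j}$. By (2), there are at most $(\ell T2^u)^j\le\eta^{-j}$ such characters.

For fixed $x$, the distance of $z_E$ from uniform is at most $\frac12\sum_{\chi\ne1}|\mathbb E_y\chi|$. Its expectation over $x$ is at most $\frac12\sum_{j\ge1}\eta^j\le\eta$. □

If all members of $X$ agree on a set $Q$ of cells, we say that $X$ is *fixed* on $Q$. We then define the *deficiency*

$$\Delta(X,Q)=w(\ell T-|Q|)-\log|X|\ \ge\ 0.$$

When a set is partitioned, expectations refer to the part containing a uniformly chosen member.

**Lemma 7.** *Let $X$ be fixed on $Q$. Then $X$ has a partition into parts $X'$, each with a set $I$ of cells outside $Q$, such that $X'$ is fixed on $Q\cup I$ and dense on its complement, and*

$$\mathbb E\big[\Delta(X',Q\cup I)+w|I|/16\big]\le\Delta(X,Q)+2.$$

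**Proof.** Let $Z$ be what remains of $X$, initially all of it. Choose a maximal set $I$ outside $Q$ for which some value $\xi$ of $x_I$ has frequency at least $2^{-15w|I|/16}$ in $Z$. The empty set qualifies, so $I$ exists. Remove the part $X'=\{x\in Z\mid x_I=\xi\}$, and repeat until nothing remains.

By maximality, $X'$ is dense outside $Q\cup I$. By the bound on its size,

$$\Delta(X',Q\cup I)+w|I|/16\le\Delta(X,Q)+\log(|X|/|Z|).$$

The expectation of the last term is a lower Riemann sum for $\int_0^1\log(1/\tau)\,d\tau<2$. □

### 4.3. The lower bound

**Theorem 8** (Table walks). *Let $\ell=40(r+1)$, and assume (1). Every randomized protocol for $\mathrm{WALK}(d,\ell,q)$ with at most $r$ messages sends at least $w\ell T/1000$ bits.*

**Proof.** Suppose that the protocol sends at most $\beta$ bits. Take uniform inputs, and fix the random bits so that the error probability is at most $1/3$. Append the answer as a further message, and pad with empty messages. There are now exactly $r'=r+1$ messages, of total length at most $\beta+1$.

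*Refinement.* We refine the partition of the inputs made by the protocol. After $i$ messages, the current part is a rectangle $X\times Y$ on which these messages are constant. It comes with sets of cells $Q^A$ and $Q^B$. The set $X$ is fixed on $Q^A$ and dense elsewhere, and $Y$ is fixed on $Q^B$ and dense elsewhere. We write $Q_i=Q^A\cup Q^B$ and call these cells *exposed*. Initially no cell is exposed.

When Alice sends message $i$, we split $X$ in three steps:

1. by her message;
2. by the strings $x_e$ for $e\in Q^B\setminus Q^A$;
3. by Lemma 7, after which $Q^A$ becomes $Q_{i-1}\cup I$.

Bob's messages are treated symmetrically. Thus the input of the last speaker is always fixed on all exposed cells. Conditioned on any rectangle, the input is uniform in it.

Splitting $X$ raises the expectation of $-\log|X|$ by the entropy of the split. In step 1, this is at most the expected length of the message. In step 2 it is at most $w$ per cell, which is cancelled by the first term of $\Delta$. Only step 3 exposes new cells. Both deficiencies start at zero and remain non-negative, so Lemma 7 gives

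$$\frac w{16}\,\mathbb E|Q_{r'}|\le\beta+1+2r'.\tag{3}$$

*Progress in one message.* Let $\lambda_i$ be the first layer in which the walk visits a cell outside $Q_i$, or $\ell+1$ if there is none. Then $1=\lambda_0\le\lambda_1\le\cdots$.

Call a layer *light* at time $i$ if at most half of its cells are in $Q_i$, and *heavy* otherwise. Say that message $i$ *skips* the layers strictly between $\lambda_{i-1}$ and $\lambda_i$. Let $U_i$ be the number of light layers among the first $m$ layers it skips, and let $V_i$ be the number of heavy layers it skips. Call the message *lucky* if it skips $m$ consecutive layers of which at least $m/2$ are light. We claim that

$$\mathbb EU_i\le1+m\eta,\qquad\Pr[\text{message }i\text{ is lucky}]\le\frac1{100\ell}+\eta.\tag{4}$$

Suppose that Alice sends message $i$, and condition on the rectangle before it. Bob's input is fixed on $Q_{i-1}$, so $x$ determines the values of these cells. Hence $x$ determines $\lambda=\lambda_{i-1}$ and the state on entry to layer $\lambda$. It also determines $Q_i$.

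Both $U_i$ and the event of being lucky are functions of $x$ and the values of the cells outside $Q_{i-1}$. By Lemma 6, we may replace these values by uniform ones independent of $x$. This changes probabilities by at most $\eta$, and $\mathbb EU_i$ by at most $m\eta$.

After the replacement, fix $x$. If $\lambda=\ell+1$, nothing is skipped. Otherwise, fix also all cell values except that of the cell visited in layer $\lambda$. The latter is uniform, and so are the first $m$ components of the next state. By Lemma 5(2), the next $m$ addresses are independent and uniform, as far as the layers exist. A layer can be skipped only if its visited cell is in $Q_i$. Hence $\Pr[U_i\ge j]\le2^{-j}$, and $\mathbb EU_i\le1$.

Now take any $m$ consecutive layers after $\lambda$, at least $m/2$ of them light. By Lemma 5(1), the state on entry to them is uniform on some $T^m$ of the $T^{m+1}$ states. Every event is therefore at most $T$ times as likely as it is for a uniform state. By Lemma 5(2), all $m$ visited cells lie in $Q_i$ with probability at most $T2^{-m/2}$. There are at most $\ell$ choices of the layers, and $\ell T2^{-m/2}\le1/(100\ell)$. This proves (4).

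*Total progress.* Suppose that message $i$ skips $j$ layers and is not lucky. If $j<m$, then $j=U_i+V_i$. If $j\ge m$, then $V_i\ge(m/2)\lfloor j/m\rfloor\ge j/4$. In both cases,

$$\lambda_i-\lambda_{i-1}\le1+U_i+4V_i.$$

A layer is skipped at most once, and a heavy layer stays heavy. Hence $\sum_iV_i\le2|Q_{r'}|/T$. By (2) and (4), we have $\mathbb EU_i\le2$, and the probability that some message is lucky is below $1/100$. Markov's inequality gives

$$\Pr[\lambda_{r'}=\ell+1]\le\frac1{100}+\frac{3r'}\ell+\frac{8\,\mathbb E|Q_{r'}|}{\ell T}\le\frac1{10}+\frac{8\,\mathbb E|Q_{r'}|}{\ell T}.\tag{5}$$

*The answer.* Condition on a final rectangle, and suppose that Bob spoke last; the other case is symmetric. The output is constant, and $x$ determines whether $\lambda_{r'}\le\ell$. Replace the values of the unexposed cells by uniform ones, as before. If $\lambda_{r'}\le\ell$, flipping the last bit of the first unexposed visited cell preserves the walk and flips the correct answer. The error probability is therefore at least $\frac12\Pr[\lambda_{r'}\le\ell]-\eta$.

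It follows that $\Pr[\lambda_{r'}=\ell+1]\ge1/3-2\eta\ge3/10$. By (5), $\mathbb E|Q_{r'}|\ge\ell T/40$. By (3), $\beta\ge w\ell T/640-3r'$, which is at least $w\ell T/1000$ since $wT\ge64^2$. □

## 5. Lower bounds for definite problems

We first write table walks as clauses, and then write clauses as constraints. A set of clauses is *forward* if its variables are numbered so that each head comes after all variables of its body.

**Lemma 9.** *For fixed $d$, and assuming (1), $\mathrm{WALK}(d,\ell,q)$ reduces without communication to satisfiability of a forward set of clauses over $O(\ell q)$ variables. There are $O(\ell q)$ public clauses, with bodies of size at most 2. The private clauses have bodies of size $d$.*

**Proof.** A circuit with binary gates can be simulated by clauses. Give each wire two variables, one for each of its values. Give each gate four clauses, one for each row of its truth table.

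For each layer we take a circuit with two parts. The first part cuts $\sigma_0$ into $d$ blocks of $\log q$ bits. For each block and each of its $q$ possible values, it computes a wire indicating that value. This takes $O(q)$ gates. Every address thus corresponds to a set of $d$ variables, which are all derived exactly when that address is visited.

The second part has $w$ input wires for Alice and $w$ for Bob. From these, the old state and the parity so far, it computes the cell value, the new state and the new parity. This also takes $O(q)$ gates.

For each cell $e$ and each $j\le w$, Alice has one private clause. Its body corresponds to the address of $e$, and its head gives her $j$th input wire the value of the $j$th bit of $x_e$. Bob does the same with $y_e$. Clauses with empty bodies set the initial state and parity, and final parity 1 implies $\mathit{fail}$.

By induction over the layers, exactly the correct variable of every wire is derived. So the clauses are satisfiable exactly when the answer is 0. Numbering the variables in order of evaluation makes the set forward. □

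**Lemma 10.** *Let $\Phi$ be rich, of degree $d$. The clause sets of Lemma 9 can be translated, without communication and preserving satisfiability and unsatisfiability, into forward constraint sets over $\Phi$ with $O(\ell q)$ variables.*

**Proof.** Suppose first that $d\ge2$. By minimality of $d$, there are $f\in F$ and $x$ such that $f(x)$ is strictly above $\mu_0=\bigsqcup_{|J|<d}f(x|_J)$. Hence $f(x|_J)\not\le\mu_0$ for some $J$ of size $d$. Reordering the arguments, we may write this $x|_J$ as $b=(b_1,\dots,b_d,\bot,\dots,\bot)$. Put $\mu=\bigsqcup_{|J|<d}f(b|_J)$. Then $\mu\le f(b)$ and $\mu\le\mu_0$, so $\mu<f(b)$.

Define the monotone function $\theta_i$ by $\theta_i(c)=\bot$ if $c\le\mu$, and $\theta_i(c)=b_i$ otherwise. For every boolean variable $v$, take variables $v^0,\dots,v^d$ and the constraints $\theta_i(v^0)\le v^i$ for $1\le i\le d$. List each non-empty body as $v_1,\dots,v_d$, with repetitions if necessary. Translate the clause with this body and head $z$ into

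$$f(v_1^1,\dots,v_d^d,\bot,\dots,\bot)\le z^0.$$

Translate $\emptyset\to z$ into the constraint with the constant $f(b)$ on the left and $z^0$ on the right. Finally, add $\mathit{fail}^{\,0}\le\mu$.

Given a model with $\mathit{fail}$ false, assign $(f(b),b_1,\dots,b_d)$ to $(v^0,\dots,v^d)$ when $v$ is true, and $(\mu,\bot,\dots,\bot)$ when $v$ is false. This is a solution, by the definition of $\mu$. Conversely, given a solution, declare $v$ true when $v^0\not\le\mu$. A true $v$ has $v^i\ge b_i$ for $1\le i\le d$. So all clauses hold, and $\mathit{fail}$ is false.

Now suppose that $d=1$. Take incomparable $b_1,b_2$ with join $c$, and use each boolean variable as a variable over $L$. Translate $\emptyset\to z$ into $c\le z$ and $\{v\}\to z$ into $v\le z$, and add $\mathit{fail}\le\bot$. For each public clause $\{v_1,v_2\}\to z$, take a new variable $v'$ and the constraints

$$\theta_1(v_1)\le v',\qquad\theta_2(v_2)\le v',\qquad\theta(v')\le z.$$

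Here $\theta_i$ maps $\bot$ to $\bot$ and everything else to $b_i$. The function $\theta$ maps the elements $\ge c$ to $c$ and everything else to $\bot$.

A model with $\mathit{fail}$ false gives a solution by writing $c$ for true and $\bot$ for false, and taking $v'=\theta_1(v_1)\sqcup\theta_2(v_2)$. A solution gives such a model by declaring $v$ true when $v\ne\bot$.

In both cases, the unary functions are used $O(\ell q)$ times, independently of the inputs. Replacing them by terms and removing the nesting adds $O(\ell q)$ variables. All new variables can be inserted in the numbering so that the set is forward. □

**Theorem 11** (Lower bound). *Let $\Phi$ be rich, of degree $d$, and let $1\le r\le n/\log^3n$. Every randomized protocol for $\Phi$-SAT with at most $r$ messages sends $\Omega(n^{d+1}/r^d)$ bits. This holds even for forward constraint sets.*

**Proof.** Let $\kappa\ell q$ bound the number of variables in Lemma 10, where $\kappa$ depends only on $\Phi$. Put $\ell=40(r+1)$, and let $q$ be the largest power of two with $\kappa\ell q\le n$. Then $q=\Theta(n/r)$, and so $q=\Omega(\log^3n)$. Since $m=O(\log n)$, we get

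$$u^2=O(\log^2n\,\log^2q)=O(q^{2/3}\log^2q).$$

Thus (1) holds for large $n$. Theorem 8 gives the bound $w\ell T/1000=\Omega(rq^{d+1})$. □

**Theorem 12** (Passes and space). *Let $\Phi$ be rich, of degree $d$. For $p\le n/(2\log^3n)$, every randomized $p$-pass solver for $\Phi$-SAT needs memory $\Omega((n/p)^{d+1})$. Every randomized solver with memory $s\ge n$ needs $\Omega(n/s^{1/(d+1)})$ passes. Both bounds hold even for forward sets.*

**Proof.** List Alice's constraints, including the public ones, before Bob's. By exchanging the memory contents, the parties simulate $p$ passes with $2p-1$ messages of $s$ bits. Theorem 11 gives the first claim, and also the second when $p\le n/(2\log^3n)$. For larger $p$ the second claim is immediate, since $s\ge n$. □

For forward sets, an elementary method attains this bound.

**Proposition 13.** *Let $\Phi$ have degree $d$, and let $1\le p\le n$. Forward constraint sets can be solved deterministically in $p$ passes with memory $O(n+(n/p)^{d+1})$.*

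**Proof.** Cut the variables into at most $p$ consecutive blocks of size at most $\lceil n/p\rceil$. Pass $i$ treats the constraints whose highest variable is in block $i$. Constraints without variables are checked in the first pass.

In each treated constraint, substitute the values already found for earlier blocks. Record the resulting private clauses in a bit vector, of length $O((n/p)^{d+1})$. At the end of the pass, use Lemma 1 to find the least values for block $i$, or to report failure.

Variables of earlier blocks occur only on the left of the treated constraints, so giving them their least values loses no solution. By induction, after pass $i$ we have the least solution of the constraints within the first $i$ blocks, if there is one. □

For rich $\Phi$ and $p\le n^{d/(d+1)}$, the memory needed for forward sets is therefore $\Theta((n/p)^{d+1})$.

## 6. Applications in program analysis

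We consider two of the constraint languages discussed in [17, Section 6]. Their constraint sets always have solutions, so the task is to decide whether a given variable is $\bot$ in the least one. The statements concern arbitrary constraint sets in these languages. We do not claim that the hard sets are generated by programs.

**Example 2.** Usage count analysis works over $0<1<\infty$. Its constraints include $1\le k$ and $k_1\cdot k_2\le k_3$. The least solution of a set of such constraints stays within $\{0,1\}$, where multiplication is conjunction. They therefore express all clauses with at most two premises.

By Example 1 and Theorem 12, a solver with $O(n)$ bits needs $\Omega(n^{2/3})$ passes. Since all operators of the analysis are binary, Theorem 3 applies with $d=2$. For $r\le n/\log^3n$, the two-party cost thus lies between $\Omega(n^3/r^2)$ and $O(n^3\log(r+1)/r^2)$.

**Example 3.** In flow analysis, the conditional constraint $c\subseteq X\Rightarrow Y\subseteq Z$ can be written $f_c(X,Y)\subseteq Z$. Here $f_c(X,Y)$ is $Y$ if $c\subseteq X$, and is empty otherwise. With a single label, $f_c$ is conjunction. For every fixed non-empty set of labels, the bounds are therefore those of Example 2.

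## 7. Conclusion

We have obtained the following bounds for a fixed rich problem of degree $d$:

- With $r\le n/\log^3n$ messages, the communication needed is $n^{d+1}/r^d$, up to a factor $O(\log(r+1))$.
- With memory $s\ge n$, the number of passes needed is $\Omega(n/s^{1/(d+1)})$. On forward sets this trade-off is attained up to constant factors.

The large memory of algorithm D can thus be avoided only at the price of many passes, whatever method is used. Since Theorem 3 bounds each message separately, no two-party argument can raise the memory bound of Theorem 12 by more than a logarithmic factor.

Protocol P needs access to all clauses of a party, and we have not turned it into a solver with small memory. Whether Proposition 13 extends to cyclic sets is therefore not settled here. Our lower bounds also leave out the problems that are not rich, among them directed reachability, which has degree 1 over $\mathbf 2$.

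## Appendix A. Protocol

Each party has her own private clauses $H$ and her own family $\mathcal K$. The list $W$ is common. We use three operations.

(1) CLOSE extends $W$ by forward chaining with the public clauses and all clauses sent so far. It appends variables according to a fixed rule, so both parties obtain the same list.

(2) MISS applies when $H$ has a clause with body inside $W$ and head outside. It selects such a head. Among the clauses of $H$ with this head and with body inside $W$, it returns the cheapest, taking positions in $W$ as ranks.

(3) HINTS repeats the following $g$ times. Among the clauses which the party has not yet included in any message, choose one lying in the largest number of members of $\mathcal K$. Add it to the current message, and delete these members from $\mathcal K$. The operation stops early if no such clause lies in any member.

```
1. Input
   Public clauses, a private set H for each party, and a number t.
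2. Initially
   Each party sets 𝒦 := the coherent t-subsets of her set H.
   W := the empty list.
   Alice performs HINTS and sends the message; then Bob does the same.
   CLOSE.
3. Iteration
   repeat, with the parties speaking in turn
       if MISS applies then
           γ := MISS; put γ in the message;
           𝒦 := {K ∈ 𝒦 | γ ∈ K};
           HINTS; send the message; CLOSE
       else send the empty set
   until two consecutive messages of this step are empty.
4. Output
   If fail is in W then FAIL else output W.
```

Fig. 1. Protocol P for clauses divided between two parties.
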